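\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}

\title{Embedded Outliers of Rank One Deformed L\'evy Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rank one deformations of an $n\times n$ L\'evy matrix whose entries have a bounded even density with a power tail of index $\alpha\in(0,2)$. Symmetric stable entries are included. The direction $v$ of the spike is an arbitrary unit vector. Its strength is averaged over a window of relative width $1/\log n$ at a value $\theta$, which is polynomial in $n$ and at least $n^{\gamma+\delta}$, where $\gamma=(\alpha-1)_+/(\alpha^2+\alpha)$ and $\delta>0$. In this setting we find the threshold above which some eigenvector is aligned with $v$. For a flat spike it is $n^{1/(2\alpha)}$, the square root of the order of the norm of the noise, so the transition takes place deep inside the spectrum. Across the transition the size-biased squared overlap has the universal law $Z^2/(Z^2+\kappa^2)$, where $Z$ is standard normal and $\kappa$ is explicit. For sufficiently spread spikes the corresponding eigenvalue has Cauchy fluctuations of order $\theta^{1-\alpha}$.
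\end{abstract}

\section{Introduction}

This paper describes the fate of a rank one signal that is added to a symmetric random matrix with entries of infinite variance.

\subsection{Models and some known results}

Let $H$ be a symmetric random matrix, let $v$ be a unit vector, and consider $H+\theta vv^T$. Suppose first that $H$ is a GOE matrix with limiting spectrum $[-2,2]$. For $\theta>1$ there is an eigenvalue near $\theta+1/\theta$, and its eigenvector has squared overlap close to $1-\theta^{-2}$ with $v$. For $0<\theta\le1$ there is no outlier. This transition was found for sample covariance matrices in \cite{bbp}; see \cite{fp} (Wigner matrices) and \cite{bn} (eigenvectors). Peng \cite{peng} proved non-asymptotic deviation bounds in the Gaussian case, and proposed to study the same questions for stable entries.

With $\alpha$-stable entries scaled by $n^{-1/\alpha}$, $H$ is a L\'evy matrix \cite{cb}. Its limiting spectral law has unbounded support \cite{bag}. Its largest eigenvalues are of order $n^{1/\alpha}$ and come from its largest entries \cite{sosh,abp}. See \cite{bp} (localization of extreme eigenvectors), \cite{bg,aly} (eigenvectors and local statistics at bounded energies) and \cite{abl} (the mobility edge for $\alpha<1$).

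The work on deformations known to us that comes closest to this setting concerns extreme eigenvalues and leading eigenvectors; see \cite{dia,ghlz,vianna}. For a L\'evy matrix, a spike of strength $\theta\ll n^{1/\alpha}$ does not affect the extreme eigenvalues to first order. The question is then whether an eigenvector \emph{inside} the spectrum remembers $v$. We are not aware of an earlier answer.

\subsection{Main results of this paper}

We take $\theta$ polynomial in $n$ and at least $n^{\gamma+\delta}$, where
\begin{equation}\label{gamma}
\gamma=0\quad(\alpha\le1),\qquad \gamma=\frac{\alpha-1}{\alpha(\alpha+1)}\quad(\alpha>1).
\end{equation}
The actual strength $\vartheta$ is uniform on $[\theta,\theta+\theta/\log n]$. In this setting, for any unit vector $v$, some eigenvector has overlap tending to one exactly when $\theta/\theta_c\to\infty$, and all overlaps tend to zero exactly when $\theta/\theta_c\to0$. The threshold is
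\begin{equation}\label{thetac}
\theta_c=\begin{cases}
\|v\|_1^{1/\alpha}&\text{if }\alpha\le1,\\[2pt]
\|v\|_1^{1/\alpha}\vee\big(n^{1-1/\alpha}\|v\|_\alpha\big)^{1/(1+\alpha)}&\text{if }\alpha>1.
\end{cases}
\end{equation}
So the threshold depends on the shape of the spike, which it does not in the Gaussian model.

Theorem \ref{main} gives the overlap on both sides of the threshold and in the critical window. Pick an eigenvector with probability equal to its squared overlap $p$. Then $p$ is asymptotically distributed as
\[
\frac{Z^2}{Z^2+\kappa^2},\qquad Z\sim\mathcal N(0,1),
\]
with $\kappa$ given by \eqref{kappa}. This replaces $1-\theta^{-2}$. Theorem \ref{cauchy} shows that, if $\theta^\alpha\|v\|_4^4$ is polynomially small, the eigenvalue behaves like
\[
\vartheta+\frac{\pi\alpha}{2}\,\theta^{1-\alpha}\Big(\mathcal C-\cot\frac{\pi\alpha}2\Big),
\]
where $\mathcal C$ is standard Cauchy. This replaces $\theta+1/\theta$.

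We start, as \cite{peng} does, from an approximate eigenvector built from a resolvent. Spectral averaging \cite{sw} makes it exact. We bound it by a version of the moment method of Aizenman and Molchanov \cite{am}, and identify the law of its norm by an argument of Stein--Chen type \cite{chen}. The role of an $\ell_1$ norm and of the $1/2$-stable law in sums over resonances goes back to Anderson \cite{and}. The way we obtain the Cauchy law follows Aizenman and Warzel \cite{aw}. Two ingredients are specific to our model. One is a Wegner-type estimate that uses only off-diagonal entries (Lemma \ref{wegner}). The other is a coupled pair of $\ell_1$ and $\ell_{\alpha\vee1}$ bounds (Proposition \ref{apriori}).

\section{Notation}

Fix $\alpha\in(0,2)$. The random variable $\xi$ has a bounded even density $f$ such that, for some $c>0$,
\begin{equation}\label{tail}
f(t)=\frac\alpha2|t|^{-1-\alpha}\big(1+O(|t|^{-c})\big),\qquad |t|\to\infty .
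\end{equation}
A suitably scaled symmetric $\alpha$-stable law is an example. The symmetric matrix $H$ has entries $H_{ij}=n^{-1/\alpha}\xi_{ij}$, where $\xi_{ij}$, $i\le j$, are independent copies of $\xi$.

We write $|x|$ for the Euclidean norm, $\|x\|_r$ for the $\ell_r$ norm, and $x\cdot y=\sum x_iy_i$, also for complex vectors. For an index set $I$, $x_I$ is $x$ with the other coordinates set to zero, and $M_I$ is the principal submatrix. The operator norm on $\ell_r$ is $\|M\|_{r\to r}$, and $\|M\|=\|M\|_{2\to2}$. We put $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\ell=\log n$.

Constants $C,c>0$ depend only on $f$ and on fixed parameters such as $\delta$. We write $X\prec Y$ if $X\le C\ell^CY$, and $X\asymp Y$ if $cY\le X\le CY$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Convergence in law is denoted by $\Rightarrow$.

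\section{Statement of Main Results}

Let $v=v_n$ be deterministic real unit vectors and let $\theta=\theta_n>0$. Let $\vartheta$ be independent of $H$ and uniform on $\mathcal W=[\theta,\theta+\theta/\ell]$. Put
\[
A=H+\vartheta vv^T .
\]
Let $\lambda_j$ be the eigenvalues of $A$, which are almost surely simple, let $u_j$ be unit eigenvectors, and let $p_j=(u_j\cdot v)^2$. Then $\sum p_j=1$. Given $H$ and $\vartheta$, let $(\lambda,p)$ equal $(\lambda_j,p_j)$ with probability $p_j$. Define
\begin{equation}\label{kappa}
\kappa=\frac{\alpha\sqrt\pi}{n\theta^\alpha}\sum_{i<j}\E\big[|w_i|\vee|w_j|\big],
\qquad
w=\begin{cases}v&\text{if }\alpha\le1,\\ v+\theta^{-1}Hv&\text{if }\alpha>1.\end{cases}
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{tail} and $n^{\gamma+\delta}\le\theta\le n^{1/\delta}$ for some fixed $\delta>0$. Let $Z\sim\mathcal N(0,1)$.

(i): If $\kappa\to\kappa_0\in[0,\infty)$, then $p\Rightarrow Z^2/(Z^2+\kappa_0^2)$.

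(ii): If $\kappa\to\infty$, then $\kappa^2p\Rightarrow Z^2$.
\end{theorem}

\begin{corollary}\label{threshold}
Under the assumptions of Theorem \ref{main}, let $p_{\max}=\max_jp_j$.

(i): $p_{\max}\to1$ in probability if and only if $\theta/\theta_c\to\infty$.

(ii): $p_{\max}\to0$ in probability if and only if $\theta/\theta_c\to0$.

(iii): If $\kappa\to\kappa_0\in(0,\infty)$ and $\frac12\le u<1$, then
\[
\PP(p_{\max}>u)\to\E\Big[\Big(1+\frac{\kappa_0^2}{Z^2}\Big)\one\Big\{Z^2>\frac{u\kappa_0^2}{1-u}\Big\}\Big].
\]
\end{corollary}

For example, let $v$ have about $n^\beta$ nonzero coordinates of equal modulus, $0<\beta\le1$. Then $\theta_c\asymp n^{\beta/(2\alpha)}$, except when $\alpha>1$ and $\beta<(2\alpha-2)/(2\alpha-1)$, where the second term in \eqref{thetac} takes over. In all these cases $\theta_c$ lies strictly inside the range of Theorem \ref{main} for small $\delta$, so the whole transition is covered. If $|v_i|=n^{-1/2}$ for all $i$, then $\kappa\sim\frac12\alpha\sqrt{\pi n}\,\theta^{-\alpha}$. If $v$ is a coordinate vector, then $\theta_c=n^\gamma$ and only the aligned phase is covered.

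\begin{theorem}\label{cauchy}
Assume \eqref{tail}, $\theta\ge n^\delta$ and $\theta^\alpha\|v\|_4^4\le n^{-\delta}$ for some fixed $\delta>0$. Then, with $\mathcal C$ standard Cauchy,
\[
\frac{\lambda-\vartheta}{\theta^{1-\alpha}}\Rightarrow\frac{\pi\alpha}2\Big(\mathcal C-\cot\frac{\pi\alpha}2\Big).
\]
\end{theorem}

In the aligned phase this is the law of the eigenvalue that carries the spike. Below the threshold it is the mean profile over which $v$ is spread.

The average over $\vartheta$ is used in the proofs. By Markov's inequality, the limits $p_{\max}\to1$ and $p_{\max}\to0$ also hold for deterministic strengths outside a subset of $\mathcal W$ of vanishing relative measure. We make no claim about every individual strength.

\section{Outline of Proof}

This section is heuristic. For real $E$, the vector $\bar x=E(E-H)^{-1}v$ is an exact eigenvector of $H+\vartheta vv^T$ for one value of $\vartheta$, which is close to $E$. Averaging over $\vartheta$ and choosing an eigenvector with weight $p_j$ amounts to averaging over $E$. So we need the law of $p\approx|\bar x|^{-2}$ at a fixed energy.

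Put $M=H/E$ and $\varepsilon=E^{-\alpha}$. A row of $M$ contains an entry of order one with probability of order $\varepsilon$. Such an entry $b=M_{ij}$ is usually isolated, and we call it a dimer. It produces levels near $\pm b$, coupled to the spike with strengths $(w_i\pm w_j)/\sqrt2$. This suggests
\[
|\bar x|^2\approx1+\sum_{\text{dimers}}\sum_\pm\frac{(w_i\pm w_j)^2}{2(1\mp b)^2}.
\]
If the levels form a Poisson process, the sum is $1/2$-stable, with the law of $\kappa^2/Z^2$.

The difficulty is that the dimers interact. The shift of a level can be far larger than the level spacing, and for small $\theta$ many dimers resonate with each other. We therefore do not expand the resolvent around isolated dimers. We first bound the expected $\ell_1$ mass of the vector on each kind of cluster. The recursion for these bounds contracts when $\theta\ge n^{\gamma+\delta}$. We then integrate over the value of one dimer at a time, with all its interactions kept. This gives a differential equation for the Laplace transform of $|\bar x|^2$.

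\section{Overlaps: Proof of Theorem \ref{main}}

\subsection{Reduction to a Fixed Energy}

Let $m(E)=v\cdot(E-H)^{-1}v$.

\begin{lemma}\label{averaging}
Assume $\theta\ge n^\delta$. Let $E$ be uniform on $\mathcal W$ and independent of $H$. Then $Em(E)\to1$ in probability, and the total variation distance between the laws of
\[
(\vartheta,\lambda,p)\qquad\text{and}\qquad\Big(\frac1{m(E)},\,E,\,\frac{m(E)^2}{|(E-H)^{-1}v|^2}\Big)
\]
tends to zero.
\end{lemma}

\begin{proof}
Almost surely $v$ is cyclic for $H$. The eigenvalues of $A$ are then the solutions of $1/m(E)=\vartheta$, with eigenvectors $(E-H)^{-1}v$. The derivative of $1/m$ is $|(E-H)^{-1}v|^2/m(E)^2$, which is the reciprocal of the squared overlap. By a change of variables, the two laws are the images, under the same map, of the probability measures
\[
|\mathcal W|^{-1}\one\{1/m(E)\in\mathcal W\}\,dE\,\PP(dH)
\quad\text{and}\quad
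|\mathcal W|^{-1}\one\{E\in\mathcal W\}\,dE\,\PP(dH).
\]
It suffices to show that $|Em(E)-1|\le2\ell^{-2}$ with probability tending to one under the second measure, for then their common part has mass tending to one.

Let $\mu$ be the spectral measure of $H$ at $v$, and let $Y=\int(|s|/\theta\wedge1)\,d\mu(s)$. The law of $H$ is invariant under conjugation by signed permutations, so $\E\mu$ is the mean empirical spectral measure. Write $H=H'+H''$, where $H'$ contains the entries of modulus above $\theta$. Weyl's inequality for singular values gives
\[
\E Y^2\le\E\int(s^2/\theta^2\wedge1)\,d\mu\le\frac1n\E\big[\operatorname{rank}H'+\theta^{-2}\|H''\|_{HS}^2\big]\le C\theta^{-\alpha}.
\]
Now $Em(E)-1=\int s(E-s)^{-1}d\mu(s)$. The part $|s|>4\theta$ is at most $2Y$ in modulus. By the weak type bound for the Hilbert transform \cite{loomis}, the remaining part exceeds $\ell^{-2}$ in modulus on a set of $E$ of measure at most $C\theta Y\ell^2$. Since $\ell^3\E Y\to0$, the lemma follows.
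\end{proof}

\subsection{Bounds for the Approximate Eigenvector}\label{sec:bounds}

We may assume $\delta\le1/2$. Fix a deterministic $E\in\mathcal W$ and put
\[
M=H/E,\quad \varepsilon=E^{-\alpha},\quad q=\alpha\vee1,\quad \tau=n(\varepsilon/n)^{1/q},\quad \rho=n^{-\alpha\delta/10},\quad\varepsilon_*=\varepsilon\rho^{-\alpha}.
\]
The assumption on $\theta$ gives
\begin{equation}\label{small}
\max(\varepsilon,\ \varepsilon\tau,\ 1/n)\le\rho^{10},\qquad\varepsilon\ge n^{-C}.
\end{equation}
Let $K=K(v)=\|v\|_1+\tau\|v\|_q$. By Lemma \ref{size},
\begin{equation}\label{kappaK}
\kappa\asymp\varepsilon K .
\end{equation}
With probability $1-O(\varepsilon_*)$ all $|M_{ii}|\le\rho$. From now on we condition on such a diagonal. All estimates are uniform in it.

For $i\ne j$ let $a_{ij}$ be the smallest number $2^l(\varepsilon/n)^{1/\alpha}$, $l=0,1,\dots$, that is at least $|M_{ij}|$. Write $M_{ij}=a_{ij}g_{ij}$. By \eqref{tail},
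\begin{equation}\label{scales}
\PP(a_{ij}>t)\asymp1\wedge(\varepsilon t^{-\alpha}/n),\qquad t>0.
\end{equation}
Given the scales $a=(a_{ij})$, the variables $g_{ij}$, $i<j$, are independent and symmetric, and have densities on $[-1,1]$ bounded by $C$.

Call the edge $\{i,j\}$ \emph{heavy} if $a_{ij}>\rho$, and let $J_{ij}$ be the indicator of this event. Write $M=B+S$, where $B$ contains the entries on heavy edges. For a vector $u$ put
\[
[u]_i=\Big(\sum_{j\ne i}(1-J_{ij})a_{ij}^2|u_j|^2\Big)^{1/2}.
\]
We have $\alpha\le q\le2$ and $\E[a_{ij}^q(1-J_{ij})]\prec\varepsilon/n$. So for deterministic $u$,
\begin{equation}\label{bracket}
\big(\E[u]_i^q\big)^{1/q}\prec\frac\tau n\|u\|_q .
\end{equation}
The bound remains true if specified edges are conditioned to be heavy, since this only deletes terms.

Let $\eta=n^{-10}$ and $z=1+\ii\eta$. For an index set $I$, let $G=(z-M_I)^{-1}$, extended by zeros, and $x=Gv$. A superscript $(i)$ means that $I$ is replaced by $I\setminus\{i\}$. If $h=(M_{ij})_{j\in I\setminus\{i\}}$, the Schur complement formula reads
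\[
x_i=G_{ii}y_i,\qquad y_i=v_i+h\cdot x^{(i)},\qquad 1/G_{ii}=z-M_{ii}-h\cdot G^{(i)}h .
\]
To control very large entries of $M$ we use the majorant
\[
X_i=|y_i|\big(|G_{ii}|+|G_{ii}|^{1/2}\big)=|x_i|\big(1+|G_{ii}|^{-1/2}\big),\qquad i\in I.
\]
For $|v|=1$ we have $\operatorname{Im}(1/G_{ii})=\eta(1+|G^{(i)}h|^2)\ge\eta|y_i|^2$, so $X_i\le2/\eta$. Discarding the complement of an event of overwhelming probability therefore changes the expectations below by $O(n^{-D})$. By \eqref{small} such terms are absorbed in our bounds, and we omit them.

\begin{lemma}\label{onesite}
Let $\chi$ be a function of $a$ and $M_{I\setminus\{i\}}$ with values in $[0,1]$. Then
\[
\E[\chi X_i]\prec\E\Big[\chi\Big(|v_i|+[x^{(i)}]_i+\sum_{j\in I\setminus\{i\}}J_{ij}X_j^{(i)}\Big)\Big].
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, w.o.p.
\[
|y_i|\prec|v_i|+[x^{(i)}]_i+\sum_jJ_{ij}a_{ij}|x_j^{(i)}|.
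\]
The right side depends only on $a$ and $M_{I\setminus\{i\}}$. Condition on these and apply Lemma \ref{wegner} with $W=G^{(i)}$. It replaces the factor $|G_{ii}|+|G_{ii}|^{1/2}$ by $(1+\Delta)^{-1/2}$, where $\Delta\ge a_{ij}^2|G^{(i)}_{jj}|$ for every $j$. Finally, $a_{ij}|x_j^{(i)}|(1+\Delta)^{-1/2}\le X_j^{(i)}$.
\end{proof}

Consider the graph of heavy edges inside $I$. A \emph{dimer} is a component that consists of one edge $\{i,j\}$ with $\frac12\le|M_{ij}|\le2$. Let $R$ be the set of all non-isolated vertices, $R_1$ the set of vertices of dimers, and $R_2$ the set of vertices of components with at least two edges. Put $N=I\setminus(R_1\cup R_2)$.

\begin{proposition}\label{apriori}
For every $v\in\mathbb R^n$ and every $I$,
\begin{gather}
\E\|x_{R_1}\|_1\prec\varepsilon K,\qquad \E\|x_{R_2}\|_1\prec\rho\varepsilon K,\label{ap1}\\
\E|x_N-v_I|\prec\rho(|v|+\varepsilon K),\qquad \tau\,\E\|x-v_I\|_q\prec\rho K.\label{ap2}
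\end{gather}
\end{proposition}

\begin{proof}
By homogeneity we may take $|v|=1$. Define the finite numbers
\[
F=\max_I\E\|X\|_1,\qquad K'=\|v\|_1+\tau\max_I\E\|x\|_q .
\]
Row $i$ is independent of $x^{(i)}$ and $X^{(i)}$. Summing Lemma \ref{onesite} over $i$ with $\chi=1$, and using \eqref{bracket}, gives $F\prec K'+\varepsilon_*F$. Hence $F\prec K'$.

Next take $\chi=\one\{a_{il}>t\}$ with $t\ge\rho$, and sum over $i$ and $l$. Separating the term $j=l$, we get the bound $\varepsilon t^{-\alpha}(K'+F+\varepsilon_*F)$. The choices $t=\rho$ and $t=1/4$ give
\begin{equation}\label{R1}
\E\|X_R\|_1\prec\varepsilon_*K',\qquad\E\|x_{R_1}\|_1\prec\varepsilon K' .
\end{equation}
For $R_2$ we use
\[
\one\{i\in R_2\}\le\sum_{l\ne l'}J_{il}J_{il'}+\sum_lJ_{il}\one\{l\in R^{(i)}\}.
\]
In the same way, the first sum contributes $\prec\varepsilon_*^2K'$. In the second sum, the terms $j=l$ contribute $\prec\varepsilon_*^2K'$ by \eqref{R1}. Since $|R^{(i)}|\prec1+n\varepsilon_*$ w.o.p., the other terms contribute $\prec\varepsilon_*(n^{-1}+\varepsilon_*)K'$. By \eqref{small},
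\begin{equation}\label{R2}
\E\|x_{R_2}\|_1\prec\rho\varepsilon K' .
\end{equation}

The set $N$ is a union of components, so $x_N=(z-B_N)^{-1}(v+Sx)_N$. The matrix $(z-B_N)^{-1}$ equals $1/z$ outside $R$, and on $N\cap R$ it consists of bounded $2\times2$ blocks. Let $r\in\{q,2\}$. By Lemma \ref{light}, w.o.p.
\[
\|x_N-v_I\|_r\prec\|v_R\|_r+\rho\|v\|_r+\rho\|x\|_r .
\]
Insert $\|x\|_r\le\|x_N-v_I\|_r+\|v\|_r+\|x_{R_1\cup R_2}\|_1$ and absorb the first term on the left. Also $\E\|v_R\|_r\le(C\varepsilon_*)^{1/r}\|v\|_r\le C\rho\|v\|_r$. With \eqref{R1} and \eqref{R2} we obtain
\begin{equation}\label{Nbound}
\E\|x_N-v_I\|_r\prec\rho(\|v\|_r+\varepsilon K').
\end{equation}
In particular $\E\|x\|_q\prec\|v\|_q+\varepsilon K'$ for every $I$. Thus $K'\prec K+\varepsilon\tau K'$, and \eqref{small} gives $K'\prec K$. All four claims now follow from \eqref{R1}, \eqref{R2} and \eqref{Nbound}.
\end{proof}

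\subsection{Resonant Dimers}

From now on $|v|=1$, $I=\{1,\dots,n\}$ and $k=1\vee\kappa$. By \eqref{kappaK}, $\varepsilon K\le Ck$. A bar denotes evaluation at the real point $z=1$. Thus $\bar G=(1-M)^{-1}$, which exists almost surely, and $\bar x=\bar Gv$.

\begin{proposition}\label{fixedE}
If $1/k\to c_1$ and $\kappa/k\to c_2$, then $|\bar x|^2/k^2\Rightarrow c_1^2+c_2^2/Z^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: removing $\eta$.} Lemma \ref{wegner}, applied at the point $1+\ii n^{-2}$, shows that the diagonal resolvent entries there have expected modulus $\prec1$. So the expected number of eigenvalues within $n^{-2}$ of $1$ is $\prec1/n$. For each fixed index set we conclude that
\begin{equation}\label{transfer}
\PP\big(\|\bar G-G\|>n^{-6}\big)\prec1/n .
\end{equation}

\emph{Step 2: good pairs.} Put $\zeta=\rho^{1/2}$. Let $e=\{i,j\}$ be a pair, and let the superscript $(e)$ denote removal of both indices. Let $h_i=(S_{il})_{l\notin e}$ and $h_j=(S_{jl})_{l\notin e}$, and let $h$ be the matrix with these two columns. Define
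\[
s_e^2=\sum_{i'\in e}\sum_{l\notin e}(1-J_{i'l})a_{i'l}^2\,|\bar G^{(e)}_{\cdot\,l}|^2,
\qquad
\Omega_e=\{s_e>\zeta\}\cup\{\tau\|\bar x^{(e)}-v_{e^c}\|_q>\zeta K\}.
\]
The event $\Omega_e$ depends only on $M_{e^c}$ and on the scales other than $a_{ij}$. We claim that
\begin{equation}\label{Omega}
\PP(\Omega_e)\prec\zeta .
\end{equation}
For the second part of $\Omega_e$ this follows from \eqref{ap2}, \eqref{transfer} and Markov's inequality. For the first part, apply Proposition \ref{apriori} on $e^c$ to the independent vector $h_i$. Since $\E\|h_i\|_q\prec\varepsilon^{1/q}$ and $\|h_i\|_1\le n^{1-1/q}\|h_i\|_q$, we get
\[
\E|G^{(e)}h_i|\prec\E\big[|h_i|+\varepsilon K(h_i)\big]\prec\varepsilon^{1/q}+\varepsilon\tau\le2\rho^5 .
\]
By Khintchine's inequality in Hilbert space, the analogue of $s_e$ for $G^{(e)}$ is at most a constant times the conditional mean of $|G^{(e)}h_i|+|G^{(e)}h_j|$ given $a$ and $M_{e^c}$. Together with \eqref{transfer}, this proves \eqref{Omega}.

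Let $\mathcal G_e$ be the event that $\Omega_e$ fails, no heavy edge joins $e$ to $e^c$, $\|h\|\le1$ and $\|\bar G^{(e)}h\|\le\zeta^{1/2}$. On $\mathcal G_e$ we call $e$ \emph{good}. This event is independent of $M_{ij}$. W.o.p. we have $\|h\|\le1$ by Lemma \ref{light}, and $\|\bar G^{(e)}h\|\prec s_e$ by Hoeffding's inequality in each coordinate. Hence $\PP(\mathcal G_e^c)\prec\zeta$, and w.o.p. every dimer $e$ for which $\Omega_e$ fails is good.

We shall use the following bound, valid for any event $\mathcal B$ with $\PP(\mathcal B)\prec\zeta$:
\begin{equation}\label{UI}
\E\big[\one_{\mathcal B}\big(|v_i|+[v]_i+|h_i\cdot v|\big)\big]\le n^{-c}\big(|v_i|+K/n\big).
\end{equation}
Indeed, the conditional $L^2$ norm of $h_i\cdot v$ given $a$ is at most $[v]_i$, so \eqref{bracket} applies to both random terms. For $q>1$ use H\"older's inequality. For $q=1$ use $\tau=\varepsilon$.

\emph{Step 3: only good dimers matter.} Let $\chi_e$ be the indicator of the event that $\Omega_e$ holds, $a_{ij}\ge1/2$, and no heavy edge joins $e$ to $e^c$. Apply Lemma \ref{onesite} at $i$, and then at $j$ with $i$ removed. This gives
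\[
\E[\chi_e|x_i|]\prec\E\big[\chi_e\big(|v_i|+|v_j|+[x^{(i)}]_i+[x^{(e)}]_j\big)\big]
\prec\frac\varepsilon n\,n^{-c}\Big(|v_i|+|v_j|+\frac Kn\Big).
\]
In the second inequality the factor $\varepsilon/n$ comes from $a_{ij}$. We replaced $x^{(i)}$ and $x^{(e)}$ by the restrictions of $v$, using \eqref{bracket} and \eqref{ap2}, and then used \eqref{UI}. Summing over pairs, the $\ell_1$ norm of $x$ on the dimers that are not good is $o_{\PP}(k)$. Proposition \ref{apriori} gives $\|x_{R_2}\|_1+|x_N-v|=o_{\PP}(k)$. With \eqref{transfer},
\begin{equation}\label{decomp}
T:=\frac{|\bar x|^2}{k^2}=\frac1{k^2}+\sum_{e\text{ good dimer}}\frac{|\bar x_e|^2}{k^2}+o_{\PP}(1).
\end{equation}

\emph{Step 4: the couplings.} Write $b=M_{ij}$. On $\mathcal G_e$ the Schur complement formula gives
\[
\bar x_e=(\Gamma_e-b\sigma)^{-1}y_e,\qquad \bar x_{e^c}=\bar x^{(e)}+\bar G^{(e)}h\,\bar x_e,
\]
where $y_e=v_e+h^T\bar x^{(e)}$ and $\Gamma_e=1-\operatorname{diag}(M_{ii},M_{jj})-h^T\bar G^{(e)}h$. Neither depends on $b$. Moreover $\|\Gamma_e-1\|\le2\zeta^{1/2}$, and
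\begin{equation}\label{additive}
|\bar x|^2=\big(1+O(\zeta^{1/2})\big)\big(|\bar x^{(e)}|^2+|\bar x_e|^2\big).
\end{equation}

Put $y_e^0=v_e+h^Tv$. This vector is independent of $\bar x^{(e)}$. By \eqref{bracket} and the definition of $\Omega_e$, we have $\E[\one_{\mathcal G_e}|y_e-y_e^0|]\prec\zeta K/n$. With \eqref{UI}, this gives
\begin{equation}\label{replace}
\frac\varepsilon n\sum_e\E\big|\one_{\mathcal G_e}y_e-y_e^0\big|=o(k).
\end{equation}
We also have
\begin{equation}\label{total}
\frac{\alpha\sqrt\pi\,\varepsilon}n\sum_e\E\|y_e^0\|_\infty=\kappa+o(k).
\end{equation}
For $\alpha\le1$ this follows from $\E|h_i\cdot v|\prec\varepsilon\|v\|_1/n$. For $\alpha>1$, note that $y_e^0$ does not involve the diagonal. With expectation taken over the diagonal as well,
\[
\E|(Mv)_i-h_i\cdot v|\le\frac{C\varepsilon_*}n\|v\|_1+C(\varepsilon/n)^{1/\alpha}(|v_i|+|v_j|).
\]
These errors sum to $o(nK)$. Finally $E/\theta\to1$, and $\E\|Mv\|_1\le CK$ by Lemma \ref{size}. This proves \eqref{total}.

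Call $e$ \emph{ordinary} if $|v_i|,|v_j|\le\zeta$. There are at most $n\zeta^{-2}$ other pairs. Since $\E|h^Tv|^2\le C\varepsilon/n$, their contribution to \eqref{total} is $O(\varepsilon/\rho)=o(1)$. For ordinary $e$ the same bound gives $\PP(|y_e^0|>3\zeta)\prec\zeta$. So by \eqref{UI}, \eqref{replace} and \eqref{total},
\begin{equation}\label{error}
\frac\varepsilon n\sum_e\E\Big[\one_{\mathcal G_e}\min\big(|y_e/k|,|y_e/k|^{3/2}\big)\Big]\to0 .
\end{equation}
Further, $K\le2n$, so $y_e=o_{\PP}(1)$ uniformly over ordinary $e$. On $\mathcal G_e\cap\{|b|\le1/2\}$, an event of probability tending to one, we have $|\bar x_e|\le3|y_e|$. Then \eqref{additive} shows that, for fixed $s>0$ and uniformly over ordinary $e$,
\begin{equation}\label{cavity}
\E\exp(-s|\bar x^{(e)}|^2/k^2)=\E\exp(-sT)+o(1).
\end{equation}

\emph{Step 5: the limit law.} A pair is a good dimer exactly when $\mathcal G_e$ holds and $\frac12\le|b|\le2$. In this range the density of $b$ is $(1+o(1))\frac{\alpha\varepsilon}{2n}|b|^{-1-\alpha}$. Lemma \ref{integral}(i), \eqref{replace} and \eqref{total} give, for $L\ge1$,
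\[
\E\sum_{e\text{ good dimer}}\Big(\frac{|\bar x_e|^2}{L^2k^2}\wedge1\Big)\le\frac CL .
\]
By \eqref{decomp}, $T$ is tight.

Fix $s>0$. Use \eqref{additive} to bound $\exp(-sT)$ above and below by products, with $s$ replaced by $s(1+o(1))$. Integrate over $b$ by Lemma \ref{integral}(ii). The error terms vanish by \eqref{replace}, \eqref{total} and \eqref{error}. Then replace $\one_{\mathcal G_e}y_e$ by $y_e^0$, which is independent of $\bar x^{(e)}$. The result is
\begin{align*}
\E\sum_{e\text{ good dimer}}\frac{|\bar x_e|^2}{k^2}\exp(-sT)
&=\frac{\alpha\varepsilon}{2nk}\sqrt{\frac{2\pi}s}\sum_e\E\|y_e^0\|_\infty\ \E\exp\Big(-\frac{s|\bar x^{(e)}|^2}{k^2}\Big)+o(1)\\
&=\frac{\kappa}{k\sqrt{2s}}\,\E\exp(-sT)+o(1),
\end{align*}
by \eqref{total} and \eqref{cavity}. The error in \eqref{decomp} is at most $T+1$ in modulus, so it is bounded after multiplication by $\exp(-sT)$. Therefore the Laplace transform $\varphi$ of any subsequential limit of $T$ satisfies
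\[
-\varphi'(s)=\Big(c_1^2+\frac{c_2}{\sqrt{2s}}\Big)\varphi(s),\qquad\varphi(0+)=1 .
\]
So $\varphi(s)=\exp(-c_1^2s-c_2\sqrt{2s})$, which is the Laplace transform of $c_1^2+c_2^2/Z^2$.
\end{proof}

\subsection{The Phase Transition}

\begin{proof}[Proof of Theorem \ref{main}]
In both cases $c_1$ and $c_2$ exist, and $c_1\vee c_2=1$. Proposition \ref{fixedE} holds for every sequence of energies in $\mathcal W$ and every sequence of admissible diagonals. It therefore holds when these are random. By Lemma \ref{averaging},
\[
k^2p\Rightarrow\big(c_1^2+c_2^2/Z^2\big)^{-1}.
\]
This gives (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
By \eqref{kappaK}, $\kappa\to0$ if and only if $\theta/\theta_c\to\infty$, and $\kappa\to\infty$ if and only if $\theta/\theta_c\to0$. Theorem \ref{main}, applied along subsequences, gives
\[
\E\sum_jp_j^2=\E p=\E\frac{Z^2}{Z^2+\kappa^2}+o(1).
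\]
Since $p_{\max}^2\le\sum p_j^2\le p_{\max}$, we get (i) and (ii). At most one $p_j$ exceeds $1/2$, so $\PP(p_{\max}>u)=\E[p^{-1}\one\{p>u\}]$ for $u\ge1/2$. This gives (iii).
\end{proof}

\section{Eigenvalues: Proof of Theorem \ref{cauchy}}

In this section $M=H/\theta$, $\varepsilon=\theta^{-\alpha}$ and $G=(z-M)^{-1}$, and we do not condition on the diagonal. Put
\[
\Lambda(z)=z-\frac1{v\cdot Gv},\qquad\Lambda_0=-\frac{\pi\alpha}2\Big(\cot\frac{\pi\alpha}2+\ii\Big).
\]
By Lemma \ref{averaging}, we need the law of $\Lambda(1+t/\ell)/\varepsilon$ for $t$ uniform on $[0,1]$.

\subsection{The Resolvent off the Real Axis}

Let $z=1+\omega/\ell$, where $\omega$ is fixed and $\operatorname{Im}\omega>0$. All resolvents at $z$ have norm $\prec1$. We prove that
\begin{equation}\label{meso}
v\cdot Gv=1/z+\varepsilon\Lambda_0+o_{\PP}(\varepsilon).
\end{equation}

\emph{The variance.} Let $D^{ij}$ be the change in $G$ when $M_{ij}=M_{ji}$ is set to zero. Its rank is at most two, and its trace norm satisfies $\|D^{ij}\|_*\prec|M_{ij}|\wedge1$. By the Efron--Stein inequality, the variance of $v\cdot Gv$ is at most $\sum_{i\le j}\E|v\cdot D^{ij}v|^2$. This sum is unchanged if $v$ is replaced by an independent, uniformly random signed permutation $\tilde v$ of its coordinates. Since $\E\tilde v_l^2\tilde v_{l'}^2\le\|v\|_4^4/n$, every complex symmetric $D$ satisfies
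\[
\E|\tilde v\cdot D\tilde v|^2\le\frac{\|v\|_4^4}n\Big(\big(\textstyle\sum_l|D_{ll}|\big)^2+2\|D\|_{HS}^2\Big)\le\dfrac{3\|v\|_4^4}n\|D\|_*^2 .
\]
As $\E[M_{ij}^2\wedge1]\le C\varepsilon/n$, the variance is $\prec\varepsilon\|v\|_4^4\le n^{-\delta}\varepsilon^2$.

\emph{The mean.} By the same invariance, $\E[v\cdot Gv]=n^{-1}\E\tr G$. We insert the entries of $M$ one at a time, with the diagonal last. Let $\sigma_{ij}$ be the matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. For real symmetric $P$ put
\[
\Phi(P,b)=\frac12\sum_\pm\tr\big[(z-P\mp b\sigma_{ij})^{-1}-(z-P)^{-1}\big].
\]
Both $|\Phi|$ and its Lipschitz constant in $P$, for the operator norm, are $\prec b^2\wedge1$. For $|b|\le1$ this follows from Taylor's formula and $\partial_b^2\tr G=2\tr(G\sigma_{ij}G\sigma_{ij}G)$. For $|b|>1$ it holds because the perturbation changes the resolvent and its square by matrices of rank at most four.

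Let $P$ consist of the entries inserted before $b=M_{ij}$, $i\ne j$. Let $P^0$ be $P$ with rows and columns $i,j$ set to zero. Then $\E[\|P-P^0\|\wedge1]\le C\varepsilon^{1/2}$, and $\Phi(P^0,b)=2b^2/(z(z^2-b^2))$. The diagonal entries together contribute $\prec\varepsilon$ to $\E\tr G$. Since $b$ is symmetric and independent of $P$, summation gives
\[
\E[v\cdot Gv]=\frac1z+(n-1)\,\E\frac{b^2}{z(z^2-b^2)}+o(\varepsilon).
\]
The integrand is $\prec b^2\wedge1$ in modulus, and the range $|b|\le1/\theta$ contributes $O(\varepsilon\theta^{\alpha-2})$. On the remaining range, \eqref{tail} applies with a polynomially small relative error. So the middle term is, up to $o(\varepsilon)$,
\[
\frac{\alpha\varepsilon}z\int_0^\infty\frac{b^{1-\alpha}}{z^2-b^2}\,db=\varepsilon\Lambda_0z^{-1-\alpha}.
\]
For imaginary $z$ this identity is $\int_0^\infty s^{1-\alpha}(1+s^2)^{-1}ds=\pi/(2\sin\frac{\pi\alpha}2)$, and it extends by analyticity. Since $z\to1$, \eqref{meso} follows.

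\subsection{Boundary Values}

By \eqref{meso}, $\Lambda(1+\omega/\ell)/\varepsilon\to\Lambda_0$ in probability for every $\omega$ in the upper half plane. There $\operatorname{Im}\Lambda\le0$, by the Cauchy--Schwarz inequality. So for $u>0$ the function $\omega\mapsto\exp(-\ii u\Lambda(1+\omega/\ell)/\varepsilon)$ is analytic and bounded by one, and it is the Poisson integral of its boundary values. Put
\[
F_n(t)=\E\exp\big(-\ii u\Lambda(1+t/\ell)/\varepsilon\big),\qquad t\in\mathbb R .
\]
The Poisson integrals of $F_n$ converge pointwise to $\exp(-\ii u\Lambda_0)$. A bounded function is determined by its Poisson integral, so every weak-$*$ limit of $F_n$ in $L^\infty(\mathbb R)$ equals this constant. Hence
\[
\int_0^1F_n(t)\,dt\to\exp\Big(\ii u\frac{\pi\alpha}2\cot\frac{\pi\alpha}2-u\frac{\pi\alpha}2\Big).
\]
The right side is the characteristic function of $\frac{\pi\alpha}2(\mathcal C-\cot\frac{\pi\alpha}2)$ at $-u$. Complex conjugation handles $u<0$, and Theorem \ref{cauchy} follows. \qed

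\section{Summary}

A spike in a L\'evy matrix can survive as an eigenvector while it is far too weak to produce an extreme eigenvalue. For polynomial strengths above $n^{\gamma+\delta}$, averaged over a short window, we found the threshold and the overlap law for every direction of the spike. For spread spikes we also found the law of the eigenvalue. It remains to remove the average over the strength and to determine the overlaps for $\theta\le n^{\gamma+o(1)}$. Deformations of higher rank and the spiked population model with stable data, which are also part of the question in \cite{peng}, are not treated here.

\section{Appendix}

Here we prove the lemmas used above. The notation is that of Section \ref{sec:bounds}.

\begin{lemma}\label{size}
For $\alpha>1$, $\E|\sum_j\xi_{ij}v_j|\asymp\|v\|_\alpha$. For all $\alpha\in(0,2)$, $\kappa\asymp\varepsilon K$.
\end{lemma}

\begin{proof}
Call the sum $Y$. Truncation at $|\xi_{ij}v_j|\le t$ and Chebyshev's inequality give $\PP(|Y|>t)\le C\|v\|_\alpha^\alpha t^{-\alpha}$. L\'evy's inequality gives $2\PP(|Y|>t)\ge\PP(\max_j|\xi_{ij}v_j|>t)$, which is at least $c$ for $t=\|v\|_\alpha$. This proves the first claim.

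By \eqref{kappa}, $\kappa\asymp\varepsilon\E\|w\|_1$. For $\alpha>1$ the symmetry of $Y$ gives $\E|w_i|\asymp|v_i|+(\tau/n)\|v\|_\alpha$. For $\alpha\le1$ we have $K=(1+\varepsilon)\|v\|_1$.
\end{proof}

\begin{lemma}\label{light}
For $r\in\{q,2\}$, w.o.p. $\|S\|_{r\to r}\prec\rho$.
\end{lemma}

\begin{proof}
The diagonal is bounded by $\rho$. The scales $a_{ij}\le\rho$ take $O(\ell)$ values $t$. Let $S_t$ contain the entries with $a_{ij}=t$. By \eqref{scales}, w.o.p. each row of $S_t$ has at most $d\prec1+\varepsilon t^{-\alpha}$ nonzero entries, so $\|S_t\|_{1\to1}\le td$. Given the moduli of the entries, the tail bound for matrix Rademacher series \cite{tropp} gives $\PP(\|S_t\|>u)\le2n\exp(-u^2/(2t^2d))$. So $\|S_t\|\prec t\sqrt d$ w.o.p. By the Riesz--Thorin theorem, and since $r\ge\alpha$,
\[
\|S_t\|_{r\to r}\prec td^{1/r}\prec\rho+\rho\varepsilon_*^{1/r}\le2\rho .\qedhere
\]
\end{proof}

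In the next two lemmas $h$ has at most $n$ independent coordinates $h_j=a_jg_j$, distributed like the off-diagonal entries of $M$. For a symmetric matrix $W$ put $\Delta(W)=\max_{j,l}a_ja_l|W_{jl}|$.

\begin{lemma}\label{few}
Uniformly over deterministic real symmetric $V$, w.o.p. $|h\cdot Vh|\prec\Delta(V)$.
\end{lemma}

\begin{proof}
Let $Y_j=a_j^2m_j$ with deterministic $m_j\ge0$. We first show that w.o.p.
\begin{equation}\label{summax}
\sum_jY_j\prec\max_jY_j .
\end{equation}
This is trivial if fewer than $\ell^2$ of the $m_j$ are nonzero. Otherwise put $\nu(t)=\sum_j\PP(Y_j>t)$. From \eqref{scales}, $a_j\ge(\varepsilon/n)^{1/\alpha}$ and $\alpha<2$ we get
\[
\nu(t/2)\le C\nu(t),\qquad\sum_j\E[Y_j\one\{Y_j\le t\}]\le Ct\nu(t).
\]
Choose $t$ with $\ell^2\le\nu(t)\le C\ell^2$. By Bernstein's inequality, w.o.p. between $1$ and $C\ell^2$ of the $Y_j$ exceed $t$, and the others sum to at most $C\ell^2t$. This proves \eqref{summax}, which bounds the diagonal part of $h\cdot Vh$.

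With Hoeffding's inequality, \eqref{summax} also gives $|u\cdot h|\prec\max_ja_j|u_j|$ w.o.p. for deterministic $u$. Group the pairs $j\ne l$ by the first binary digit in which $j$ and $l$ differ. This writes the off-diagonal part as a sum of $O(\ell)$ bilinear forms, each in two disjoint sets of coordinates. Apply the linear bound conditionally on one set, and then to each of the resulting coefficients.
\end{proof}

\begin{lemma}\label{wegner}
Let $W$ be a deterministic complex symmetric matrix with $\|W\|\le n^{10}$, and let $|z_0-1|\le1/5$. Put $d=|z_0-h\cdot Wh|\vee n^{-10}$. There is an event $\mathcal E$ of overwhelming probability, uniformly in $W$ and $z_0$, such that
\[
\E\big[(d^{-1}+d^{-1/2})\one_{\mathcal E}\,\big|\,a\big]\prec(1+\Delta(W))^{-1/2}.
\]
\end{lemma}

\begin{proof}
For a real symmetric $V$ write $Q=h\cdot Vh$ and $\Delta=\Delta(V)$. By Lemma \ref{few} there is $1\le L\prec1$ such that $\mathcal E(V)=\{|Q|\le L\Delta/4\}$ holds w.o.p. Let $t\ge1/2$ and $u>0$, and condition on $a$. There are three cases.

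(a): $\Delta\le1/L$. Then $|Q-t|\ge1/4$ on $\mathcal E(V)$.

(b): $\Delta>1/L$ and $a_j^2|V_{jj}|\le\Delta/2$ for all $j$. Then $\Delta$ is attained at some $j\ne l$. As a polynomial in $(g_j,g_l)$, $Q$ has a quadratic part whose eigenvalues have opposite signs and moduli in $[\Delta/2,3\Delta/2]$. In affine coordinates of bounded distortion, $Q$ equals $\Delta s_1s_2$ plus a constant, and $(s_1,s_2)$ has a bounded density on a square of bounded side. Integrating in $s_2$ and then in $s_1$,
\[
\PP(|Q-t|\le u\mid a)\le C\frac u\Delta\log\Big(2+\frac\Delta u\Big).
\]

(c): $\Delta>1/L$ and $a_j^2|V_{jj}|>\Delta/2$ for some $j$. Complete the square:
\[
Q=a_j^2V_{jj}(g_j+\beta)^2+Q',\qquad Q'=h\cdot V^{/j}h,\qquad V^{/j}=V-V_{\cdot j}V_{j\cdot}/V_{jj}.
\]
Here $\beta$ and $Q'$ do not involve $g_j$. Integrating in $g_j$ only,
\[
\PP\big(|Q-t|\le u\mid a,(g_l)_{l\ne j}\big)\le\frac{Cu}{\sqrt{\Delta\,(|Q'-t|\vee u)}} .
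\]

In all three cases,
\begin{equation}\label{half}
\PP\big(|Q-t|\le u,\ \mathcal E(V)\mid a\big)\prec\Big(\frac u{1+\Delta}\Big)^{1/2}.
\end{equation}
This holds for every deterministic $V$, and so also for each $V^{/j}$. A dyadic sum then gives
\[
\E\big[(|Q'-t|\vee n^{-10})^{-1/2}\one_{\mathcal E(V^{/j})}\mid a\big]\prec1 .
\]

Now put $V_\pm=\operatorname{Re}(e^{\pm\ii\pi/4}W)$ and $t_\pm=\operatorname{Re}(e^{\pm\ii\pi/4}z_0)\ge1/2$. Let $\mathcal E$ be the intersection of the events $\mathcal E(V_\pm)$, all the events $\mathcal E(V_\pm^{/j})$ that are defined, and $\{\max_ja_j\le\exp(\ell^2)\}$. It holds w.o.p. Given $a$, choose the sign so that $V=V_\pm$ has $\Delta\ge\Delta(W)/\sqrt2$, and take $t=t_\pm$. Then $d\ge|Q-t|$, and $\log(1+\Delta)\prec1$ on $\mathcal E$. The three cases and the last display give
\begin{equation}\label{full}
\PP\big(|Q-t|\le u,\ \mathcal E\mid a\big)\prec u(1+\Delta)^{-1/2},\qquad n^{-10}\le u\le1 .
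\end{equation}
Summing \eqref{half} over the dyadic scales between $n^{-10}$ and $1+\Delta$ proves the bound for $d^{-1/2}$. For $d^{-1}$, sum \eqref{full} over the scales below one, and use $d^{-1}\le d^{-1/2}$ when $d\ge1$.
\end{proof}

\begin{lemma}\label{integral}
Let $\Gamma$ be a real symmetric $2\times2$ matrix with $\|\Gamma-1\|\le\beta\le1/10$. Let $u\in\mathbb R^2$ and $Y(b)=|(\Gamma-b\sigma)^{-1}u|$. The integrals below are over $\frac12\le|b|\le2$.

(i): $\int(Y^2\wedge1)\,db\le C|u|$.

(ii): Uniformly for $s$ in compact subsets of $(0,\infty)$,
\[
\int Y^2\exp(-sY^2)\,|b|^{-1-\alpha}\,db=\sqrt{2\pi/s}\,\|u\|_\infty+O\big(\beta|u|+|u|\wedge|u|^{3/2}\big).
\]
\end{lemma}

\begin{proof}
Both claims are trivial for $|u|>1$, so let $|u|\le1$. Simultaneous diagonalization gives
\[
(\Gamma-b\sigma)^{-1}=\sum_\pm\frac{\psi_\pm\psi_\pm^T}{1-b\mu_\pm},\qquad\mu_\pm=\pm1+O(\beta),\quad\psi_\pm=\frac{(1,\pm1)^T}{\sqrt2}+O(\beta).
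\]
For $b>0$ we thus have $Y=|t|+O(|u|)$, where $t=u_+/(1-b\mu_+)$ and $u_+=|\psi_+|\,|\psi_+\cdot u|$. The case $b<0$ is the same. This proves (i).

The function $F(t)=t^2\exp(-st^2)$ satisfies $|F'(t)|\le C(|t|\wedge1)$. Since $\int(|t|\wedge1)\,db\le C|u|^{1/2}$, replacing $Y$ by $|t|$ costs $O(|u|^{3/2})$. If $u_+\neq0$, change variables using $|db|=u_+\mu_+^{-1}t^{-2}|dt|$. The range of $t$ is the real line minus an interval of length $O(u_+)$, and $b^{-1-\alpha}=1+O(\beta+1\wedge u_+/|t|)$. So the part $b>0$ equals
\[
\sqrt{\pi/s}\;\frac{|u_1+u_2|}{\sqrt2}+O(\beta|u|+|u|^{3/2}).
\]
The part $b<0$ gives the same with $u_1-u_2$. Since $|u_1+u_2|+|u_1-u_2|=2\|u\|_\infty$, (ii) follows.
\end{proof}

\end{document}
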